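# The Exact Range of Weights for Halpern-Type Projection Methods with Multivalued Relatively Nonexpansive Mappings in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khan, Alakoya and Mewomo proposed two Halpern-type methods for a monotone variational inequality and a family of multivalued relatively nonexpansive mappings. The mappings are averaged with weights satisfying $\liminf_n\beta_{n,0}\beta_{n,i}>0$. We determine how far this hypothesis can be weakened. The methods first need two corrections: the anchor is applied at every step, and a half-space replaces the feasible set only if the operator vanishes at the target solution. Assuming $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sup_n\beta_{n,0}<1$, we give an explicit condition on otherwise arbitrary weights that is necessary and sufficient for strong convergence on all problems in all 2-uniformly convex and uniformly smooth spaces. Whenever it fails, there is a counterexample in each $L^p[0,1]$, $1<p<2$. We also consider the fixed point iteration alone, with each weight bounded below. In a smooth, strictly convex and reflexive space, it converges on all problems if and only if the space is uniformly convex.

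**Keywords:** Halpern method; relatively nonexpansive mappings; variational inequality; variable weights; necessary and sufficient conditions; uniform convexity

**MSC:** 47J25; 47H09; 65K15; 46B20

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$ be monotone. We write $VI(C,A)$ for the set of points $x^*\in C$ such that
$$\langle x-x^*,Ax^*\rangle\ge0\qquad\forall x\in C.$$
Let $S_i$, $i\in\mathcal I$, be multivalued mappings with fixed point sets $F(S_i)$, where $\mathcal I$ is $\mathbb N$ or a nonempty initial segment of $\mathbb N$. We seek the generalized projection $x^\dagger=\Pi_\Omega x_1$ of a given point $x_1$ onto
$$\Omega=VI(C,A)\cap\bigcap_{i\in\mathcal I}F(S_i).$$

The extragradient method [1] and the subgradient extragradient method [2] are standard tools for the variational inequality. Strong convergence is usually obtained with the anchor of Halpern [3], whose parameters satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suzuki [4] showed that these two conditions are exactly what is needed for one nonexpansive mapping averaged with the identity at a constant weight. Nilsrakoo and Saejung [5] treated relatively nonexpansive mappings in uniformly convex and uniformly smooth spaces. Liu [6] added a subgradient extragradient step, and Ma [7] studied a self-adaptive step size.

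Khan, Alakoya and Mewomo [8] considered an infinite family of multivalued mappings. They compute $w_n$ from $x_n$ by a subgradient extragradient step and set
$$Jz_n=\alpha_nJx_1+(1-\alpha_n)Jw_n,\qquad Jx_{n+1}=\sum_{i\ge0}\beta_{n,i}Ju_{n,i}.\tag{1}$$
Here $J$ is the duality mapping and $u_{n,i}\in S_iz_n$ for $i\ge1$. The point $u_{n,0}$ is $x_n$ in their Algorithm 4 and $z_n$ in their Algorithm 5. They assert that $x_n\to x^\dagger$ in 2-uniformly convex and uniformly smooth spaces. Their main hypothesis on the weights is
$$\liminf_{n\to\infty}\beta_{n,0}\beta_{n,i}>0\qquad\text{for every }i\ge1.\tag{2}$$

Condition (2) excludes vanishing weights, and it forces each mapping to be evaluated at every late iteration. Other sufficient conditions are known for related methods. They include asymptotic conditions on a sequence of mappings [9] and, in Hilbert spaces, intermittent controls with bounded gaps and nonzero weights bounded below [10]. Rates under error bounds were obtained recently in [11]. We know of no earlier condition for arbitrary weights in (1) that is both necessary and sufficient.

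Theorem 1 below gives one, under Halpern's conditions and $\sup_n\beta_{n,0}<1$. For an interval $I=\{l,\dots,m\}$ of positive integers, put
$$Q_i(I)=\Big(\sum_{n=l}^m\alpha_n\Big)\left(\frac1{\sum_{n=l}^m\min\{\beta_{n,0},\beta_{n,i}\}}+\sum_{n=l}^{m-1}\frac1{\beta_{n,0}}\right),\qquad q_i(n)=\min\Big\{1,\inf_{I\ni n}Q_i(I)\Big\},\tag{3}$$
where $1/0=\infty$. Each method, corrected as in Remark 1, converges on all problems in all such spaces if and only if every $q_i$ tends to zero in an averaged sense. For $\alpha_n=1/(n+1)$ the condition is
$$\frac1N\sum_{n=1}^Nq_i(n)\to0\qquad\text{for every }i\in\mathcal I.$$
The weights may vanish, oscillate, or have summable products $\beta_{n,0}\beta_{n,i}$. Necessity holds already in any one space $L^p[0,1]$ with $1<p<2$. We do not claim necessity in a fixed Hilbert space, or for continuous mappings.

Theorem 2 concerns the space. For the fixed point iteration with each weight bounded below, uniform smoothness can be dropped, while uniform convexity is necessary.

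Two earlier ideas enter the proofs. Criterion (3) is modelled on Molchanov's criterion for discreteness of the spectrum of a Sturm–Liouville operator [12], and the radii in Lemma 7 are a discrete form of Otelbaev's averaging function [13]. The counterexample uses skewed oscillations in $L^p$, whose effect on weak limits goes back at least to Opial [14].

## 2. Preliminaries

Throughout, $E$ is smooth, strictly convex and reflexive. The normalized duality mapping $J:E\to E^*$ is then a norm-to-weak continuous bijection. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
We use the following properties.

- **(P1)** $\phi(x,y)\ge(\|x\|-\|y\|)^2$.
- **(P2)** $\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle z-x,Jy-Jz\rangle$.
- **(P3)** If $Jx=\sum_i\beta_iJu_i$ is a convex combination of a bounded family, then $\phi(y,x)=\sum_i\beta_i\phi(y,u_i)-\sum_i\beta_i\phi(x,u_i)$.
- **(P4)** If $Jz=\alpha Jx+(1-\alpha)Jw$ with $\alpha\in[0,1]$, then $\phi(y,z)\le(1-\alpha)\phi(y,w)+\alpha\min\{\phi(y,x),\,2\langle z-y,Jx-Jy\rangle\}$.

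The first three follow by expansion, and (P4) follows from (P3) and (P2).

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ minimizes $\phi(\cdot,x)$ over $K$. It is the unique $z\in K$ with $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in K$.

**Definition 1.** Let $CB(E)$ be the family of nonempty closed bounded subsets of $E$. A mapping $S:E\to CB(E)$ is *relatively nonexpansive* if:

1. $F(S)=\{x:x\in Sx\}$ is nonempty;
2. $\phi(y,u)\le\phi(y,x)$ for all $y\in F(S)$, $x\in E$ and $u\in Sx$;
3. $v_k\rightharpoonup v$ and $\operatorname{dist}(v_k,Sv_k)\to0$ imply $v\in F(S)$.

The set $F(S)$ is then closed and convex [15].

**Lemma 1** ([16,17]).

1. $E$ is uniformly convex if and only if $J^{-1}$ is uniformly norm-to-norm continuous on the unit sphere. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.
2. If $E$ is uniformly convex and $\phi(v_k,v_k')\to0$ for two bounded sequences, then $v_k-v_k'\to0$.

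**Lemma 2** ([18]).

1. If $E$ is 2-uniformly convex, there is $c>0$ with $\phi(x,y)\ge c\|x-y\|^2$ for all $x,y$. In particular, $J^{-1}$ is Lipschitz.
2. Let $E=L^p$ with $1<p<2$, and let $p'=p/(p-1)$. Then $E$ is 2-uniformly convex and uniformly smooth, and for $\chi,\eta\in L^{p'}$,
$$\|\chi\|^2\le\|\eta\|^2+2\langle J^{-1}\eta,\chi-\eta\rangle+(p'-1)\|\chi-\eta\|^2 .$$

**Lemma 3** (Minty's lemma; see [19]). If $A$ is monotone and continuous, then $VI(C,A)=\{v\in C:\langle z-v,Az\rangle\ge0\ \forall z\in C\}$.

Let $\{\alpha_n\}\subset(0,1)$ with $\sum\alpha_n=\infty$. For a sequence $t$ and a finite set $I$, write $t(I)=\sum_{n\in I}t_n$.

**Definition 2.** Divide $\mathbb N$ into consecutive intervals $W_1,W_2,\dots$, called *windows*, each as short as possible subject to $\alpha(W_k)\ge1$. Thus $1\le\alpha(W_k)<2$. A nonnegative sequence $t$ is *mean-null* if $\sum_{n\in W_k}\alpha_nt_n\to0$.

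For $\alpha_n=1/(n+1)$, this is Cesàro convergence to zero.

**Lemma 4.** Let $b<1$ and $(1-b)\alpha_n\le\tilde\alpha_n\le\alpha_n$. Suppose that $t$ is mean-null, $a_n\ge0$, and $a_{n+1}\le(1-\tilde\alpha_n)a_n+\alpha_nt_n$ for large $n$. Then $a_n\to0$.

**Proof.** Let $n_k=\min W_k$. Then $a_{n_{k+1}}\le e^{b-1}a_{n_k}+o(1)$, so $a_{n_k}\to0$. Moreover, $\max_{n\in W_k}a_n\le a_{n_k}+o(1)$. ∎

We write $X\lesssim Y$ if $X$ is at most a constant multiple of $Y$, and $X\asymp Y$ if also $Y\lesssim X$.

## 3. Main Results

We work under the following conditions.

**Condition A:**

- **(A1)** $E$ is 2-uniformly convex and uniformly smooth, with $c$ as in Lemma 2.
- **(A2)** $C$ is nonempty, closed and convex.

**Condition B:**

- **(B1)** The mappings $S_i:E\to CB(E)$ are relatively nonexpansive and $\Omega\ne\emptyset$.
- **(B2)** $A:E\to E^*$ is monotone and $L$-Lipschitz.
- **(B3)** The sets $C_n$ in Algorithm 1 are chosen in one of two ways.
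  - (i) $C_n=C$ for all $n$.
  - (ii) $Ax^\dagger=0$, and $C=\{g\le0\}$ for a continuous convex function $g$ whose subdifferential is bounded on bounded sets. Then $C_n=\{w:g(x_n)+\langle w-x_n,g_n'\rangle\le0\}$ with $g_n'\in\partial g(x_n)$.

**Condition C:**

- **(C1)** $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C2)** $\beta_{n,i}\ge0$ for $i\in\{0\}\cup\mathcal I$, $\sum_{i\ge0}\beta_{n,i}=1$, and $\beta_{n,0}\le b<1$.
- **(C3)** $\lambda_1>0$ and $0<\mu<c$.

**Algorithm 1.**

**Step 0.** Choose $x_1\in E$ and set $n=1$.

**Step 1.** Compute $y_n=\Pi_{C_n}J^{-1}(Jx_n-\lambda_nAx_n)$.

**Step 2.** Compute $w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n)$, where
$$T_n=\{w:\langle w-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\}.$$

**Step 3.** Compute $z_n$ and $x_{n+1}$ from (1), with arbitrary $u_{n,i}\in S_iz_n$. In *Version I* take $u_{n,0}=x_n$, and in *Version II* take $u_{n,0}=z_n$.

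**Step 4.** Set
$$\lambda_{n+1}=\min\left\{\lambda_n,\ \frac{\mu(\|x_n-y_n\|^2+\|w_n-y_n\|^2)}{2\langle w_n-y_n,Ax_n-Ay_n\rangle}\right\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise. Increase $n$ by one and return to Step 1.

If $A=0$ and $C=E$, then $y_n=w_n=x_n$. We call this case the *fixed point iteration*. All results below hold for either version.

**Remark 1.** Versions I and II are Algorithms 4 and 5 of [8], with the following differences.

1. Condition (C2) of [8] also requires infinitely many weights with sum one to lie in a fixed interval $[a,b]\subset(0,1)$, which is impossible. We keep the upper bound on $\beta_{n,0}$.
2. In [8] the anchor is skipped when $x_n=y_n$, and this can change the limit. Take $E=C=\mathbb R$, $A=0$, $S_ix=-|x|$, $\beta_{n,0}=1/4$ and $x_1=1$. That rule gives $x_n=-1/2$ for $n\ge2$, whereas $x^\dagger=0$.
3. Lemma 13 of [8] uses $\langle x^\dagger-y_n,Ax^\dagger\rangle\le0$, which can fail when $y_n\notin C$. Some restriction such as (B3) is needed. Take $E=\mathbb R$, $g(x)=|x|$ with subgradient $1$ at $0$, $A\equiv1$, $S_i=\mathrm{Id}$ and $x_1=1$. Then $w_n=\min\{x_n-\lambda_1,0\}$ if $x_n\ge0$, and $w_n=0$ otherwise. In Version II, convergence to $x^\dagger=0$ would force $x_n<0$ eventually. But $x_n<0$ gives $x_{n+1}=\alpha_n>0$.

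Put $\tilde\alpha_n=(1-\beta_{n,0})\alpha_n$ in Version I and $\tilde\alpha_n=\alpha_n$ in Version II. Define
$$\kappa_{n,i}=\min\{\beta_{n,0},\beta_{n,i}\},\qquad \omega_n=\langle z_n-x^\dagger,Jx_1-Jx^\dagger\rangle,$$
$$D_n=\|x_n-y_n\|^2+\|w_n-y_n\|^2+\sum_{i\ge0}\beta_{n,i}\phi(x_{n+1},u_{n,i}).$$
A sequence $\{f_n\}\subset[0,1]$ has *bounded $i$-energy* if
$$\sup_k\sum_{n\in W_k}\big[\beta_{n,0}(f_{n+1}-f_n)^2+\kappa_{n,i}f_n^2\big]<\infty .$$

**Lemma 5.** Assume Conditions A–C. Then $\{x_n\}$ is bounded, and there is $c_1>0$ such that, for large $n$,
$$\phi(x^\dagger,x_{n+1})\le(1-\tilde\alpha_n)\phi(x^\dagger,x_n)+\tilde\alpha_n\min\{\phi(x^\dagger,x_1),2\omega_n\}-c_1D_n.\tag{4}$$
If $x_n\rightharpoonup v$ and $x_n-y_n\to0$ along a subsequence, then $v\in VI(C,A)$.

**Proof.** The extragradient estimates are those of [6–8]. We have $C\subset C_n\subset T_n$, and (B3) gives
$$\langle x^\dagger-y_n,Ay_n\rangle\le\langle x^\dagger-y_n,Ax^\dagger\rangle\le0.$$
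Using the characterization of $w_n$, (P2), the inclusion $w_n\in T_n$ and Step 4, we obtain
$$\begin{aligned}\phi(x^\dagger,w_n)&\le\phi(x^\dagger,x_n)-\phi(w_n,x_n)+2\lambda_n\langle y_n-w_n,Ay_n\rangle\\&\le\phi(x^\dagger,x_n)-\phi(w_n,y_n)-\phi(y_n,x_n)+2\lambda_n\langle w_n-y_n,Ax_n-Ay_n\rangle\\&\le\phi(x^\dagger,x_n)-\Big(c-\mu\frac{\lambda_n}{\lambda_{n+1}}\Big)\big(\|x_n-y_n\|^2+\|w_n-y_n\|^2\big).\end{aligned}$$
The step sizes are nonincreasing and at least $\min\{\lambda_1,\mu/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. By (P3),
$$\phi(x^\dagger,x_{n+1})\le\beta_{n,0}\phi(x^\dagger,u_{n,0})+(1-\beta_{n,0})\phi(x^\dagger,z_n)-\sum_{i\ge0}\beta_{n,i}\phi(x_{n+1},u_{n,i}).$$
Applying (P4) to $z_n$ and using $1-\beta_{n,0}\ge1-b$ proves (4). Boundedness follows by induction and (P1).

Now work along the given subsequence. Either $y_n\in C$, or $g(x_n)\le\|g_n'\|\|x_n-y_n\|\to0$. In both cases $v\in C$. For $z\in C$,
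$$\lambda_n\langle z-x_n,Az\rangle\ge\lambda_n\langle z-y_n,Ax_n\rangle+o(1)\ge\langle z-y_n,Jx_n-Jy_n\rangle+o(1)\to0 .$$
Lemma 3 gives $v\in VI(C,A)$. ∎

**Lemma 6.** Assume Conditions A–C. If every $q_i$ is mean-null, then $x_n\to x^\dagger$.

**Proof.** Put $\Delta_n=D_n+\alpha_n$. Summing (4) gives
$$\Delta(I)\lesssim1+\alpha(I)\quad\text{for every interval }I.\tag{5}$$
Since $\alpha_n\to0$, the sequence $\Delta$ is mean-null. By Lemma 2, $\|z_n-w_n\|\lesssim\alpha_n$. Hence
$$\|z_n-x_n\|^2+\beta_{n,0}\|x_{n+1}-x_n\|^2+\kappa_{n,i}\|z_n-u_{n,i}\|^2\lesssim\Delta_n.\tag{6}$$
For the last term, we used the triangle inequality through $u_{n,0}$ and $x_{n+1}$.

Define the bounded sequences
$$e_i(n)=\inf_{z\in E}\big\{\|x_n-z\|^2+\operatorname{dist}(z,S_iz)^2\big\}\le\|x_n-x^\dagger\|^2 .$$
Let $I=\{l,\dots,m\}$ satisfy $Q_i(I)<\infty$. By (6), some $j\in I$ satisfies
$$\|x_j-z_j\|^2+\|z_j-u_{j,i}\|^2\lesssim\frac{\Delta(I)}{\sum_{n\in I}\kappa_{n,i}} .$$
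By (6) and the Cauchy–Schwarz inequality, $\|x_n-x_j\|^2\lesssim\Delta(I)\sum_{r=l}^{m-1}1/\beta_{r,0}$ for all $n\in I$. Taking $z=z_j$ gives
$$\sum_{n\in I}\alpha_ne_i(n)\lesssim Q_i(I)\Delta(I).\tag{7}$$

Fix $\varepsilon\in(0,1)$. Cover $\{n\in W_k:q_i(n)<\varepsilon\}$ by a minimal family of intervals with $Q_i(I)<\varepsilon$. By minimality, no integer lies in three of them. Each has $\alpha(I)<1$, because either it is a singleton or $\alpha(I)\le Q_i(I)$. They therefore lie in one interval of $\alpha$-mass at most $4$. By (5) and (7),
$$\sum_{n\in W_k}\alpha_ne_i(n)\lesssim\varepsilon+\frac1\varepsilon\sum_{n\in W_k}\alpha_nq_i(n).$$
Thus every $e_i$ is mean-null.

We claim that for each $\varepsilon>0$ there is $m$ such that
$$\omega_n\le\varepsilon+m\Big(\Delta_n+\sum_{i\in\mathcal I,\,i\le m}e_i(n)\Big)\qquad(n\ge m).\tag{8}$$
Otherwise, since $\omega_n$ is bounded, there is a subsequence along which $\omega_n>\varepsilon$, $\Delta_n\to0$, $e_i(n)\to0$ for every $i$, and $x_n\rightharpoonup v$. Definition 1 and Lemma 5 give $v\in\Omega$. By (6),
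$$\omega_n\to\langle v-x^\dagger,Jx_1-Jx^\dagger\rangle\le0$$
along this subsequence, a contradiction.

By (8), $\max\{\omega_n,0\}$ is mean-null. Now (4) and Lemma 4 give $\phi(x^\dagger,x_n)\to0$. ∎

The next three lemmas prove necessity.

**Lemma 7.** Assume (C1) and (C2). If $q_i$ is not mean-null, then some sequence of bounded $i$-energy is not mean-null.

**Proof.** Choose $\delta\in(0,1)$ such that the indicator of $B=\{n:q_i(n)\ge\delta\}$ is not mean-null. Put
$$\tilde\kappa_n=\kappa_{n,i}+\alpha_n,\qquad s_1=0,\qquad s_{n+1}=s_n+\frac1{\beta_{n,0}+\alpha_n}.$$
Every interval $I=\{l,\dots,m\}$ that meets $B$ satisfies
$$\alpha(I)\Big(\frac1{\tilde\kappa(I)}+s_m-s_l\Big)\ge\frac\delta2.\tag{9}$$
Indeed, suppose that the left side is below $1/2$. Then $\sum_{n\in I}\kappa_{n,i}>\alpha(I)$, and $\beta_{n,0}>\alpha_n$ for $l\le n<m$. The left side is therefore at least $Q_i(I)/2\ge\delta/2$.

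For $n\in B$, let $\rho_n$ be the least $\rho>0$ such that
$$\rho\,\tilde\kappa(\{m:|s_m-s_n|\le\rho\})\ge1 .$$
Define
$$I_n=\{m:|s_m-s_n|\le\rho_n\},\qquad f^n_m=\max\{0,\,1-|s_m-s_n|/\rho_n\}.$$
By minimality of $\rho_n$, the set where $f^n>0$ has $\tilde\kappa$-mass at most $1/\rho_n$. Also $\beta_{m,0}|f^n_{m+1}-f^n_m|\le1/\rho_n$, and $f^n$ has total variation at most $2$. Together with (9), this gives
$$\sum_m\big[\beta_{m,0}(f^n_{m+1}-f^n_m)^2+\kappa_{m,i}(f_m^n)^2\big]\le\frac3{\rho_n},\qquad\frac1{\rho_n}\le\frac{6\,\alpha(I_n)}\delta.\tag{10}$$
Moreover, $\alpha(I_n)\le3$. For $\rho_n\ge1$, this follows from the mass bound, allowing for two endpoints. For $\rho_n<1$, the set $I_n$ has at most three elements, since $s_{m+1}-s_m>1/2$.

Let $N_k$ be a maximal subset of $B\cap W_k$ whose distinct elements satisfy $|s_n-s_m|\ge\frac12\min\{\rho_n,\rho_m\}$. By maximality, $\max_{n\in N_k}f^n\ge1/2$ on $B\cap W_k$.

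We next bound $\sum_{n\in N_k}1/\rho_n$. Go through $N_k$ in order of increasing $\rho_n$, and keep $n$ if $I_n$ is disjoint from the intervals already kept. The kept intervals have total $\alpha$-mass at most $8$. Each $n\in N_k$ can be assigned a kept index $n'$ with $\rho_{n'}\le\rho_n$ and $|s_n-s_{n'}|\le2\rho_n$.

Fix $n'$ and $j\ge0$, and consider the indices assigned to $n'$ with $2^j\le\rho_n/\rho_{n'}<2^{j+1}$. Their points $s_n$ lie in an interval of length $2^{j+3}\rho_{n'}$ and are $2^{j-1}\rho_{n'}$-separated. There are thus at most $17$ of them. By (10),
$$\sum_{n\in N_k}\frac1{\rho_n}\le34\sum_{n'\text{ kept}}\frac1{\rho_{n'}}\le\frac{34\cdot48}\delta.\tag{11}$$

Let $f=\sup\{f^n:n\in\bigcup_kN_k\}$. Each term of its energy is at most the sum of the corresponding terms for the $f^n$. Since $\alpha(I_n)\le3$, indices in $N_k$ contribute only to windows $W_l$ with $|l-k|\le4$. By (10) and (11), $f$ has bounded $i$-energy. Since $f\ge1/2$ on $B$, it is not mean-null. ∎

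In Lemmas 8 and 9, $E=L^p[0,1]$ with $1<p<2$, and real numbers are identified with constant functions.

**Lemma 8.** There are $t_*>0$ and a Lipschitz map $h:[0,t_*]\times[0,\infty)\to L^{p'}[0,1]$ with the following properties.

1. $\|h(t,\theta)\|=1$, $\int h(t,\theta)=0$ and $\int J^{-1}h(t,\theta)=t$.
2. If $0<\theta'-\theta\le1$, then $\operatorname{dist}\big(h(t,\theta),\operatorname{span}\{1,h(t',\theta')\}\big)\gtrsim\theta'-\theta$.
3. If $\theta_n\to\infty$, then $J^{-1}h(t_n,\theta_n)-t_n\rightharpoonup0$.
4. If $\theta'-\theta\ge2\pi$, then $h(t,\theta)$ and $h(t',\theta')$ are independent random variables.

**Proof.** Let $X_0,X_1,\dots$ be independent standard Gaussian variables on $[0,1]$. For $\theta=k\pi/2+s$ with $0\le s\le\pi/2$, put $G_\theta=X_k\cos s+X_{k+1}\sin s$. Define
$$H(a,\theta)=\frac{G_\theta+a(G_\theta^2-1)}{\|G_\theta+a(G_\theta^2-1)\|_{p'}},\qquad\psi(a)=\int|H(a,\theta)|^{p'-2}H(a,\theta).$$
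The function $\psi$ does not depend on $\theta$, is $C^1$, and vanishes at $0$. Its derivative at $0$ is a positive multiple of
$$\int|X_0|^{p'-2}(X_0^2-1)=(p'-2)\int|X_0|^{p'-2}>0.$$
For small $t\ge0$, set $h(t,\theta)=H(\psi^{-1}(t),\theta)$. This map is Lipschitz by Hölder's inequality and the equivalence of Gaussian moments. Properties 1 and 4 are immediate.

For Property 2, note that the $L^2$-angle $\vartheta$ between $G_\theta$ and $G_{\theta'}$ lies between $(\theta'-\theta)/2$ and $\theta'-\theta$. Let $G'$ be a standard Gaussian variable in their span that is orthogonal to $G_{\theta'}$. It annihilates $1$ and $h(t',\theta')$. By parity, $|\int G'h(t,\theta)|\asymp\sin\vartheta$.

For Property 3, the functions in question are bounded in $L^p$ and have mean zero. For each $k$, they are eventually independent of $X_0,\dots,X_k$. It suffices to test them against functions of finitely many $X_j$, because these are dense in the $L^{p'}$-space of $\sigma(X_0,X_1,\dots)$. ∎

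**Lemma 9.** Assume (C1) and (C2). Suppose that, for some $i$, a sequence $f$ of bounded $i$-energy is not mean-null. Then there are relatively nonexpansive mappings on $L^p[0,1]$ with $\Omega=\{0\}$, and a run of the fixed point iteration from $x_1=1$, such that $\limsup\|x_n\|>0$.

**Proof.** Write $\beta_n=\beta_{n,0}$ and $\gamma_n=\beta_{n,i}$.

*Step 1: a scalar run.* First take $S_i=0$ and $S_j=\mathrm{Id}$ for $j\ne i$. Then $x_n$, $z_n$ and $u_{n,0}$ are constants $P_n,P_n',P_n^0\in[0,1]$, and
$$P_n'=\alpha_n+(1-\alpha_n)P_n,\qquad P_{n+1}=\beta_nP_n^0+(1-\beta_n-\gamma_n)P_n'.$$
If $P_n\not\to0$, we are done. Assume that $P_n\to0$. We have $P_n,P_n^0,\alpha_n\le P_n'$ and $\gamma_nP_n'\le P_n-P_{n+1}+\alpha_n$. Hence
$$\sum_{n\in W_k}\gamma_nP_n'\le3.\tag{12}$$
Put $\varepsilon_n=\sup_{m\ge n}(P_m')^{1/3}$. This sequence is positive, nonincreasing and tends to zero.

We now construct a different run in the dual variables $\xi_n=Jx_n$, $\zeta_n=Jz_n$ and $\zeta_n^0=Ju_{n,0}$. We prescribe $Ju_{n,i}=\eta_n$ and $Ju_{n,j}=\bar\eta_n$ for $j\ne0,i$. Thus
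$$\zeta_n=\alpha_n+(1-\alpha_n)\xi_n,\qquad\xi_{n+1}=\beta_n\zeta_n^0+\gamma_n\eta_n+(1-\beta_n-\gamma_n)\bar\eta_n.\tag{13}$$
At every step we will have
$$\|\eta_n\|,\|\bar\eta_n\|\le\|\zeta_n\|,\qquad\int\eta_n=0,\qquad\int\bar\eta_n=\int\zeta_n.\tag{14}$$
It follows that $R_n:=\|\xi_n\|\le1$, $\int\xi_n=P_n$ and $\int\zeta_n=P_n'$.

Fix a small $\sigma\in(0,1)$, depending only on $p$ and $b$. Put $t_n=\sigma f_n+\varepsilon_n$ and $\theta_1=0$, and define
$$(\tau_n,\ \theta_{n+1}-\theta_n)=\begin{cases}(\sigma f_n^2,\ 1/n)&\text{if }\gamma_n\le\beta_n,\\(0,\ 1/n+\sigma f_n)&\text{if }\gamma_n>\beta_n.\end{cases}$$
In the first case, $S_i$ will move the point by shrinking it. In the second, all the mappings will rotate it together.

For large $n$, let $h_n=h(t_n,\theta_n)$ and $\delta_n=\|h_{n+1}-h_n\|$. Since $h$ is Lipschitz,
$$\beta_n\delta_n^2+\gamma_n\tau_n\lesssim\beta_n(f_{n+1}-f_n)^2+\kappa_{n,i}f_n^2+(\varepsilon_n-\varepsilon_{n+1})^2+n^{-2}.\tag{15}$$
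Let $N=\min W_{k_0}$, where $k_0$ will be large.

*Step 2: the indices $n<N$.* Put $\rho=\varepsilon_N/2<t_N$, and choose
$$\eta_n=\rho h_N,\qquad\bar\eta_n=(1-\nu)\zeta_n+\nu P_n'.$$
For $\nu=0$, induction gives $\xi_n=P_n+(1-P_n)\rho h_N$. Pairing with $J^{-1}h_N$ then gives
$$\|\zeta_n\|\ge P_n't_N+(1-P_n')\rho>\rho,\qquad R_N\ge\rho.$$
By continuity, we can fix a small $\nu>0$ such that (14) holds for $n<N$ and
$$\xi_N=P_N+r_Nh_N,\qquad r_N>0,\qquad R_N\ge\varepsilon_N/3.$$

*Step 3: one step for $n\ge N$.* Suppose that
$$\xi_n=P_n+r_nh_n,\qquad r_n>0,\qquad R_n^2\ge P_n'.\tag{16}$$
Then
$$|r_n-R_n|\le P_n'\le\sqrt{P_n'}\,R_n,\qquad\|\zeta_n-\xi_n\|\le2\alpha_n\le2\sqrt{\alpha_n}\,R_n.\tag{17}$$
In this step, implied constants depend only on $p$ and $b$. By taking $\sigma$ small and $N$ large, we make $\alpha_n,P_n',\delta_n,\tau_n$ uniformly as small as required.

We need the following adjustment. Suppose that $\|h\|=1$, $\|v-Rh\|\le R/8$ and $|a-\|v\||\le R/16$. Then
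$$\|v+sh\|=a\quad\text{for some }s\text{ with }|s|\le2\,|a-\|v\||.\tag{18}$$
Indeed, for $|s|\le R/8$ the derivative of $s\mapsto\|v+sh\|$ is at least $(\|v+sh\|-\|v+sh-Rh\|)/R\ge1/2$.

Let $\bar r_n\in[(1-\alpha_n)r_n,r_n]$ be the coefficient of $h_n$ in $\beta_n\zeta_n^0+(1-\beta_n)\zeta_n$. Apply (18) twice, with $h=h_{n+1}$ and $R=R_n$, to choose $s$ and $s'$ such that
$$\begin{aligned}\bar\eta_n&=\zeta_n+\frac{\bar r_n}{1-\beta_n}(h_{n+1}-h_n)+sh_{n+1},&\|\bar\eta_n\|&=\|\zeta_n\|,\\\eta_n&=\bar\eta_n-P_n'+s'h_{n+1},&\|\eta_n\|&=(1-\tau_n)\|\zeta_n\|.\end{aligned}\tag{19}$$
Here $|s|\lesssim R_n\delta_n$ and $|s'|\lesssim P_n'+R_n\tau_n$. Thus (14) holds. The terms in $h_n$ cancel in (13), and
$$\xi_{n+1}=P_{n+1}+r_{n+1}h_{n+1},\qquad r_{n+1}=\bar r_n+(1-\beta_n)s+\gamma_ns'>0.$$

We now bound $R_{n+1}$ from below. Lemma 2 and the concavity of the square root give, for every $\chi$,
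$$\|\chi\|\le\frac{\langle J^{-1}\bar\eta_n,\chi\rangle}{\|\bar\eta_n\|}+\frac{p'-1}{2\|\bar\eta_n\|}\|\chi-\bar\eta_n\|^2 .$$
Averaging over the three vectors in (13), we obtain
$$R_{n+1}\ge\beta_n\|\zeta_n^0\|+(1-\beta_n-\gamma_n\tau_n)\|\zeta_n\|-\frac{p'-1}{2\|\zeta_n\|}\big(\beta_n\|\zeta_n^0-\bar\eta_n\|^2+\gamma_n\|\eta_n-\bar\eta_n\|^2\big).$$
By (17) and (19),
$$\|\zeta_n^0-\bar\eta_n\|^2\lesssim R_n^2(\alpha_n+\delta_n^2),\qquad\|\eta_n-\bar\eta_n\|^2\lesssim R_n^2(P_n'+\tau_n).$$
For $r>0$, the convex function $a\mapsto\|a+rh_n\|$ has derivative $t_n$ at zero, by Lemma 8. Hence
$$\|\zeta_n\|\ge(1-\alpha_n)R_n+\alpha_nt_n .$$
Combining these estimates gives
$$R_{n+1}\ge(1-\ell_n)R_n+(1-b)\alpha_nt_n,\qquad\ell_n=K(\alpha_n+\beta_n\delta_n^2+\gamma_n\tau_n+\gamma_nP_n'),\tag{20}$$
where $K$ depends only on $p$ and $b$.

*Step 4: closing the induction.* We may assume $\ell_n\le1/2$ for $n\ge N$. By (12), (15) and the energy bound, $\ell(W_k)\le M$ for $k\ge k_0$, where $M$ does not depend on $k_0$. Any product of factors $1-\ell_n$ from two consecutive windows is therefore at least $e^{-4M}$.

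As long as the construction has been carried out, (20) gives $R_n\ge e^{-4M}\varepsilon_N/3$ for $n\in W_{k_0}$. For $k\ge k_0$, it gives
$$R_n\ge(1-b)e^{-4M}\Big(\varepsilon_n+\sigma\sum_{m\in W_k}\alpha_mf_m\Big)\qquad(n\in W_{k+1}).\tag{21}$$
In both cases $R_n\ge c_2\varepsilon_n$, where $c_2=(1-b)e^{-4M}/3$. Choose $k_0$ so large that $\varepsilon_N\le c_2^2$. Then $R_n^2\ge\varepsilon_n^3\ge P_n'$, so (16) holds for every $n\ge N$. Since $f$ is not mean-null, (21) shows that $\limsup R_n>0$.

*Step 5: the mappings.* Define
$$S_iz=\{0\}\cup\{J^{-1}\eta_n:z_n=z\},\qquad S_jz=\Big\{\int Jz\Big\}\cup\{J^{-1}\bar\eta_n:z_n=z\}\quad(j\ne i).$$
These sets are finite. Indeed, for $n\ge N$ the function $\zeta_n$ is nonconstant and independent of all sufficiently late $\zeta_m$. The sequence constructed above is a run for these mappings.

For $n\ge N$, (19) and Property 2 of Lemma 8 show that $\|\eta_n-\zeta_n\|$ and $\|\bar\eta_n-\zeta_n\|$ are both $\gtrsim R_n(\theta_{n+1}-\theta_n)>0$. Also $\|\eta_n-\zeta_n\|\ge\tau_n\|\zeta_n\|$. By the choice of $\tau_n$ and $\theta_n$,
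$$\|\eta_n-\zeta_n\|\gtrsim\sigma R_nf_n^2.\tag{22}$$
By (17), $\zeta_n-R_nh_n\to0$. Since $J^{-1}$ is Lipschitz, Property 3 of Lemma 8 gives
$$z_n-\sigma R_nf_n\rightharpoonup0.\tag{23}$$

For every $n$ we have $\eta_n\ne\zeta_n$, since their means differ. We have $\bar\eta_n=\zeta_n$ only if $n<N$ and $\zeta_n$ is constant. Thus $F(S_i)=\{0\}$, and $F(S_j)$ is the set of constants for $j\ne i$. Property 2 of Definition 1 follows from (14) and $|\int Jz|\le\|z\|$.

It remains to check Property 3 of Definition 1. Let $v_k\rightharpoonup v$ and $u_k-v_k\to0$, where $u_k$ belongs to the value at $v_k$ of one fixed mapping. After passing to a subsequence, one of three cases occurs.

- Each $u_k$ is the first listed element of that value. It then lies in the fixed point set, and so does $v$.
- The pairs $(v_k,u_k)$ all come from one index $n$. Then $u_k=v_k=v$ is a fixed point.
- The pairs come from indices $n_k\to\infty$. By (23), $v$ is constant, which settles the case $j\ne i$. For $S_i$, uniform continuity of $J$ and (22) give $R_{n_k}f_{n_k}^2\to0$. Hence $R_{n_k}f_{n_k}\to0$, and $v=0$ by (23).

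All the mappings are therefore relatively nonexpansive, and $\Omega=\{0\}$. ∎

**Theorem 1.** Let $\{\alpha_n\}$ and $\{\beta_{n,i}\}$ satisfy (C1) and (C2). Fix $p\in(1,2)$ and either version of Algorithm 1. The following statements are equivalent.

- **(a)** For every $i\in\mathcal I$, the sequence $q_i$ defined in (3) is mean-null.
- **(b)** Whenever Conditions A, B and (C3) hold, every run of Algorithm 1 converges strongly to $\Pi_\Omega x_1$.
- **(c)** For every family of relatively nonexpansive mappings on $L^p[0,1]$ with a common fixed point, every run of the fixed point iteration converges strongly to $\Pi_\Omega x_1$.
- **(d)** For every $i\in\mathcal I$, every sequence in $[0,1]$ of bounded $i$-energy is mean-null.

**Proof.** Lemma 6 gives (a)⇒(b), and (c) is a special case of (b). Lemma 9 gives (c)⇒(d). Lemma 7 gives (d)⇒(a). ∎

We next fix the weights and vary the space.

**Theorem 2.** Let $E$ be smooth, strictly convex and reflexive. Assume (C1), (C2) and $\inf_n\beta_{n,i}>0$ for each $i\in\{0\}\cup\mathcal I$. For either version, the following statements are equivalent.

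- **(a)** $E$ is uniformly convex.
- **(b)** For every family of relatively nonexpansive mappings on $E$ with a common fixed point, every run of the fixed point iteration converges strongly to $\Pi_\Omega x_1$.

**Proof.** Assume (a). When $y_n=w_n=x_n$, inequality (4) uses only (P3) and (P4). Hence $\{x_n\}$ is bounded and $D$ is mean-null. Since $\phi(x_n,z_n)\le\alpha_n\phi(x_n,x_1)$, Lemma 1 gives $z_n-x_n\to0$.

If $D_n\to0$ along a subsequence, Lemma 1 also gives $x_{n+1}-u_{n,i}\to0$ along it for each $i\ge0$. Thus $z_n-u_{n,i}\to0$, and the weak cluster points of that subsequence lie in $\Omega$. As in (8), for each $\varepsilon>0$ there is $m$ with $\omega_n\le\varepsilon+mD_n$ for $n\ge m$. Lemmas 4 and 1 now give (b).

Suppose that $E$ is not uniformly convex. By Lemma 1 and reflexivity, there are $\varepsilon>0$ and unit vectors $a_k,a_k'$ such that
$$\|a_k-a_k'\|\ge2\varepsilon,\qquad Ja_k-Ja_k'\to0,\qquad a_k\rightharpoonup v,\qquad Ja_k\rightharpoonup v^*.$$
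At step $n$ we choose an index $k$ and a number $\rho_n\in[0,1]$. For all $i\ge1$, let $u_{n,i}=u_n$ be whichever of $\rho_na_k$ and $\rho_na_k'$ is farther from $z_n$. Then $\|u_n-z_n\|\ge\varepsilon\rho_n$. We take $\|x_1\|=1$, so all iterates stay in the unit ball. For a suitable point $x^\dagger$, we will arrange that
$$\phi(x^\dagger,u_n)\le\phi(x^\dagger,z_n),\qquad\rho_n\gtrsim\|z_n-x^\dagger\|,\qquad x_n\not\to x^\dagger.\tag{24}$$

This suffices. Let every $S_iz$ be the closure of $\{x^\dagger\}\cup\{u_n:z_n=z\}$. The function $\phi(x^\dagger,\cdot)$ is continuous, and $\operatorname{dist}(z,S_iz)\gtrsim\|z-x^\dagger\|$. Hence $S_i$ is relatively nonexpansive with $F(S_i)=\{x^\dagger\}$, and (b) fails. Below, write $\ell(x)=\langle a_k,Jx\rangle$.

*Case 1: $v\ne0$.* Take $x^\dagger=0$, $x_1=v/\|v\|$ and $\rho_n=\|z_n\|$. Use one index $k$ throughout each window. As $k\to\infty$, we have $\ell(x_1)\to\|v\|$ and $\ell(u_n)\ge\ell(z_n)-o(1)$. Therefore
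$$\ell(x_{n+1})\ge(1-\tilde\alpha_n)\ell(x_n)+\tilde\alpha_n\|v\|-o(1).$$
Let $n'$ and $n''$ be the first indices of this window and the next. For sufficiently large $k$,
$$\|x_{n'}\|+\|x_{n''}\|\ge\tfrac12(1-e^{b-1})\|v\|.$$
Choosing such a $k$ for each window gives (24).

*Case 2: $v=0$.* Then $E$ is infinite-dimensional. Choose a unit vector $x_1$ with $\langle x_1,v^*\rangle=0$, and put $x^\dagger=-x_1$ and $m(x)=\langle x_1,Jx\rangle$. Thus
$$\phi(x^\dagger,x)=1+2m(x)+\|x\|^2.$$
We proceed in finite stages, each using one index $k$. A stage starts at an index $n'$ with $m(x_{n'})>0$ and $\|z_{n'}\|>1/4$. This holds for $n'=1$.

For prescribed numbers $\rho_n$, the values of $(\ell,m)$ at the subsequent iterates have limits $(\bar\ell,\bar m)$ as $k\to\infty$. These limits obey the linear recursion (1). They equal $(0,1)$ at $x_1$, $(0,m(x_{n'}))$ at $x_{n'}$, and $(\rho_n,0)$ at $u_n$. In particular, $\bar\ell\ge0$ and $\bar m>0$ at every $x_n$ and $z_n$ with $n\ge n'$.

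Put $\Lambda=\bar\ell+\bar m/2$. Prescribe $\rho_{n'}=1/4$ and $\rho_n=\Lambda(z_n)$ for $n>n'$. Then $\Lambda(x_{n'+1})\in[(1-b)/4,1/2]$, and
$$\Lambda(x_{n+1})=(1-\tilde\alpha_n)\Lambda(x_n)+\tilde\alpha_n/2\qquad(n>n').$$
So $\rho_n\in[(1-b)/4,1/2]$ and $\Lambda(z_n)\to1/2$. End the stage at an index $n''>n'$ with $\Lambda(z_{n''})>3/8$.

As $k\to\infty$, we have $\phi(x^\dagger,u_n)\to1+\rho_n^2$. At the first step, $1+\rho_{n'}^2<\phi(x^\dagger,z_{n'})$. At later steps, with $\bar\ell$ and $\bar m$ evaluated at $z_n$,
$$1+\rho_n^2=1+\bar\ell^2+\bar m(\bar\ell+\bar m/4)<1+\bar\ell^2+2\bar m\le\liminf_{k\to\infty}\phi(x^\dagger,z_n).$$
For large $k$, the first inequality of (24) therefore holds throughout the stage, and $m(x_n)>0$ for $n'\le n\le n''$. Since $\ell(z)+m(z)/2\le\frac32\|z\|$, we also have $\|z_{n''}\|>1/4$. The next stage can thus start at $n''$.

The resulting run has $\rho_n\ge(1-b)/4$ and $\phi(x^\dagger,x_n)\ge1$ for all $n$. This proves (24). ∎

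We record two consequences of Theorem 1. The first follows by taking $I=\{n\}$ in (3).

**Corollary 1.** Under Conditions A–C, Algorithm 1 converges strongly to $\Pi_\Omega x_1$ if
$$\alpha_n=o\big(\min\{\beta_{n,0},\beta_{n,i}\}\big)\qquad\text{for every }i\in\mathcal I.$$

**Corollary 2.** Assume (C2). Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and let $\beta_{n,0}\asymp n^{-s}$ with $s\ge0$. Suppose that each $S_i$ has weight $\asymp n^{-s_i}$ at times $n_1<n_2<\cdots$, depending on $i$, and weight zero otherwise. Suppose also that $n_{l+1}-n_l\asymp n_l^{d_i}$, where $s_i\ge0$ and $0\le d_i<1$. Then the statements of Theorem 1 hold if and only if
$$a>\max\{s_i+d_i,\ s+2d_i\}\qquad\text{for every }i\in\mathcal I.$$

**Proof.** Let $r=\max\{s_i+d_i,s+2d_i\}-a$. The intervals $\{n_l,\dots,n_{l+1}-1\}$ give $q_i(n)\lesssim n^r$. This proves sufficiency.

For necessity, take a large $n$ in the middle third of such an interval, or any large $n$ if $d_i=0$. Let $I\ni n$ satisfy $Q_i(I)<1$. Since $\alpha(I)(|I|-1)<1$, we have $I\subset[n/2,2n]$. Since $I$ contains some $n_l$, we have $|I|\gtrsim n^{d_i}$. Consequently,
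$$\alpha(I)\asymp|I|n^{-a},\qquad\sum_{m\in I}\kappa_{m,i}\lesssim|I|\,n^{-d_i-\max\{s,s_i\}}.$$
If $d_i>0$, the sum of the reciprocals $1/\beta_{m,0}$ in (3) is also $\gtrsim n^{d_i+s}$. In all cases, $q_i(n)\gtrsim\min\{1,n^r\}$. These indices $n$ carry a fixed proportion of the $\alpha$-mass, so $q_i$ is not mean-null when $r\ge0$. ∎

**Remark 2.** For the corrected methods, these results extend [8] in three ways.

1. Condition (2) is replaced by the weakest possible hypothesis for the same classes of spaces and mappings, given (C1) and (C2).
2. The two versions have exactly the same admissible weights.
3. For the fixed point iteration with each weight bounded below, uniform convexity is the exact geometric requirement among smooth, strictly convex and reflexive spaces. The uniform smoothness assumed in [5,8] is not needed there.

## 4. Application

### Constrained Convex Minimization and Fixed Point Problems

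Corollary 1 allows infinitely many fixed point constraints to be handled with a finite, equally weighted average at each step.

**Theorem 3.** Assume Condition A and (C3). Let $\Phi:E\to\mathbb R$ be convex with Lipschitz Fréchet derivative, and let $S_i$, $i\in\mathbb N$, be relatively nonexpansive. Suppose that
$$\Omega=\operatorname*{argmin}_C\Phi\ \cap\ \bigcap_iF(S_i)\ne\emptyset.$$
Choose positive integers $m_n\to\infty$ with $m_n/n\to0$. Run Algorithm 1 with $A=\nabla\Phi$, $C_n=C$, $\alpha_n=1/(n+1)$, and $\beta_{n,i}=1/(m_n+1)$ for $0\le i\le m_n$. Then $x_n\to\Pi_\Omega x_1$.

**Proof.** The operator $\nabla\Phi$ is monotone, and $VI(C,\nabla\Phi)=\operatorname{argmin}_C\Phi$. For fixed $i$ and large $n$, we have $\alpha_n/\kappa_{n,i}=(m_n+1)/(n+1)\to0$. Apply Corollary 1. ∎

## 5. Examples

Throughout this section, $\alpha_n=1/(n+1)$. We call the weights *admissible* if the statements of Theorem 1 hold.

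**Example 1.** Take the equal weights of Theorem 3 with $m_n=\lceil n^s\rceil$, where $s>0$. By Corollary 2, they are admissible exactly when $s<1$. For $1/2<s<1$, they are admissible although
$$\sum_n\beta_{n,0}\beta_{n,i}<\infty\qquad\text{for every }i\ge1.$$
The natural choice $m_n=n$ is not admissible.

**Example 2.** Take one mapping and an integer $T\ge2$. Let $\beta_{n,0}=1/2$ if $T$ divides $n$, and $\beta_{n,0}=0$ otherwise. Let $\beta_{n,1}=1-\beta_{n,0}$.

For $T=2$, the interval $I=\{2k,2k+1\}$ has $Q_1(I)=4\alpha(I)\to0$, so the weights are admissible. For $T\ge3$, every interval containing an index $n\equiv2\pmod T$ has $Q_1(I)=\infty$, so they are not. Thus averaging at every second step suffices, while averaging at every third step does not.

## 6. Conclusions

Under Halpern's conditions and $\sup_n\beta_{n,0}<1$, we determined all weights for which the corrected methods of [8] converge throughout their class of spaces and mappings. The criterion is the mean convergence to zero of the explicit quantities (3). Every array of weights that violates it has a counterexample in each $L^p[0,1]$, $1<p<2$. With each weight bounded below, convergence of the fixed point iteration characterizes uniform convexity among smooth, strictly convex and reflexive spaces. We have not determined the admissible arrays in a fixed Hilbert space, or when $\beta_{n,0}$ approaches one.

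## References

1. Korpelevich, G.M. An extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* **1976**, *12*, 747–756.
2. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
3. Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **1967**, *73*, 957–961.
4. Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc.* **2007**, *135*, 99–106.
5. Nilsrakoo, W.; Saejung, S. Strong convergence theorems by Halpern–Mann iterations for relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.* **2011**, *217*, 6577–6586.
6. Liu, Y. Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Banach spaces. *J. Nonlinear Sci. Appl.* **2017**, *10*, 395–409.
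7. Ma, F. A subgradient extragradient algorithm for solving monotone variational inequalities in Banach spaces. *J. Inequal. Appl.* **2020**, 26.
8. Khan, S.H.; Alakoya, T.O.; Mewomo, O.T. Relaxed projection methods with self-adaptive step size for solving variational inequality and fixed point problems for an infinite family of multivalued relatively nonexpansive mappings in Banach spaces. *Math. Comput. Appl.* **2020**, *25*, 54.
9. Aoyama, K.; Kimura, Y.; Kohsaka, F. Strong convergence theorems for strongly relatively nonexpansive sequences and applications. *J. Nonlinear Anal. Optim.* **2012**, *3*, 67–77.
10. Gibali, A.; Reich, S.; Zalas, R. Outer approximation methods for solving variational inequalities in Hilbert space. *Optimization* **2017**, *66*, 417–437.
11. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, 2026.
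12. Molchanov, A.M. On conditions for discreteness of the spectrum of self-adjoint differential equations of the second order. *Trudy Moskov. Mat. Obshch.* **1953**, *2*, 169–199.
13. Mynbaev, K.T.; Otelbaev, M.O. *Weighted Function Spaces and the Spectrum of Differential Operators*; Nauka: Moscow, 1988.
14. Opial, Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.* **1967**, *73*, 591–597.
15. Homaeipour, S.; Razani, A. Weak and strong convergence theorems for relatively nonexpansive multi-valued mappings in Banach spaces. *Fixed Point Theory Appl.* **2011**, 73.
16. Cioranescu, I. *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*; Kluwer: Dordrecht, 1990.
17. Kamimura, S.; Takahashi, W. Strong convergence of a proximal-type algorithm in a Banach space. *SIAM J. Optim.* **2002**, *13*, 938–945.
18. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
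19. Iiduka, H.; Takahashi, W. Weak convergence of a projection algorithm for variational inequalities in a Banach space. *J. Math. Anal. Appl.* **2008**, *339*, 668–679.
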